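# A short proof of optimality invariance and of the finite dynamic program for vehicle routing with split pick-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Epelman, White and Bozer (2006) studied the multiple-vehicle routing problem with split pick-ups (mVRPSP) for an unlimited fleet of unit-capacity trucks. They showed that the optimal routes depend on the supplies only through the rounded-up total supply of each set of suppliers, and that these integers form the state of an exact, finite dynamic program (DP). We give a short, self-contained proof of this result. Like the original, it assumes that route costs are non-negative and independent of the loads, and that skipping a stop keeps a route feasible and does not raise its cost. Invariance is obtained directly, by spreading the supplies over the trucks as evenly as possible. The DP is obtained by counting the entries of a loading with as few pick-ups as possible. Neither step uses split cycles or a flow theorem. We also restore the full-truckload dedicated trips, which are missing from the action set of the DP as printed.

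*Keywords:* Vehicle routing; Split pick-ups; Optimality invariance; Dynamic programming

## 1. Introduction

A carrier that collects parts from the same suppliers every day sees the quantities change far more often than the locations. Its dispatcher would like to know

(1) when yesterday's routes are still optimal today, and

(2) how to find optimal routes by a finite search, although a supply can be divided among trucks in infinitely many ways.

Lee et al. (2006) answered both questions for the multiple-vehicle routing problem with split pick-ups (mVRPSP). Measure supplies in truckloads, and round up the total supply of every set of suppliers. The resulting integers form the *n-vector*. Their main result is that supply vectors with the same n-vector have the same optimal routes (*optimality invariance*), and that these routes can be found by a finite dynamic program (DP) on n-vectors, in which each truck empties all but at most one of its stops. In this paper we give a simpler proof of that result. We work under their assumptions, recalled in Section 2, with one necessary correction to the printed action set.

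The original proof starts from a theorem of Dror and Trudeau (1990), quoted without proof, that some optimal solution has no split cycles. It orders the routes of such a solution by induction (Theorem 5 there) and computes the state transitions in seven cases (Theorem 7 there). Invariance is deduced last, from the DP. We know of no other published proof of the whole result.

Parts of the result can be reached through other known work. By the supply–demand theorem of Gale (1957), a weighted form of the theorem of Hall (1935), a collection of routes is feasible exactly when each set of suppliers is met by at least as many routes as it has truckloads. Balster et al. (2023) base route formulations of the split delivery problem on such inequalities, justified by a maximum flow argument. This criterion implies invariance, but it rests on a flow theorem and does not give the restricted actions of the DP. Koperberg (2022) proves the weighted Hall theorem from first principles, together with the existence of a solution supported on a forest. He uses an induction with tight sets and vertex splitting, followed by a second induction on the leaves of the forest.

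Our proof uses two extremal choices. The *most even* distribution of the supplies over given routes proves invariance in one paragraph, before any DP is defined. The *sparsest* loading yields, by a count of unknowns and equations, one truck that can be dispatched first, which is all that a recursion needs. The transitions then follow from a single identity.

Both extremal devices are classical. Balancing loads by minimizing a convex function is studied by Hajek (1990). The count is the usual argument for basic solutions of transportation and assignment problems; see Klee and Witzgall (1968) and Lenstra et al. (1990). Archetti et al. (2006) give a related bound on the number of splits. The n-vector, the actions, the transition formula and the idea of first dispatching a truck with at most one shared stop are due to Lee et al. Our contribution is the shorter proof built from these ingredients.

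Section 2 states the problem. Section 3 contains the two extremal arguments, and Section 4 derives the DP and the main theorem. Section 5 gives examples, and Section 6 compares the proof with the earlier ones.

## 2. Preliminaries and problem statement

Let $V=\{1,\dots,M\}$ be the set of suppliers, and let $a\in\mathbb R^M_+$ be the supply vector, in truckloads. For $x\in\mathbb R^M$ and $J\subseteq V$, write $x(J)=\sum_{i\in J}x_i$. Inequalities between vectors are componentwise. The *n-vector* $n(a)$ has components

$$n_J(a)=\lceil a(J)\rceil,\qquad J\subseteq V .$$

In particular $n_\emptyset(a)=0$, and $n(a)=0$ only when $a=0$.

We identify a route with the set of suppliers it visits. Let $R$ be the family of feasible routes, and let $c(r)\ge0$ be the cost of $r\in R$. Throughout the paper we assume that

- every supplier lies on some route in $R$;
- if $r'\subseteq r\in R$, then $r'\in R$ and $c(r')\le c(r)$.

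These conditions hold in the model of Lee et al., where $c(r)$ is the cost of a cheapest tour through $r$ and the depot, and travel costs satisfy the triangle inequality.

**Definition 1.** Let $C=(r^1,\dots,r^F)$ be a collection of routes from $R$, one per truck, with repetitions allowed. An *allocation* of $a$ to $C$ consists of vectors $w^1,\dots,w^F\in\mathbb R^M_+$ with sum $a$ such that $w^k$ vanishes outside $r^k$. It is a *loading* if, in addition, $w^k(V)\le 1$ for every $k$. We say that $C$ *carries* $a$ if a loading exists.

The mVRPSP asks for a collection that carries $a$ at minimum total cost $\sum_k c(r^k)$, together with a loading. We denote the minimum by $z(a)$. It exists because $\lceil a_i\rceil$ dedicated trips to each supplier $i$ carry $a$, and the total cost takes only finitely many values below any bound. A collection that carries $a$ also carries every $b$ with $0\le b\le a$, since loads can be reduced.

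## 3. Properties of feasible collections of routes

The two results of this section concern a fixed collection of routes, and their proofs make no use of costs.

**Theorem 2 (Optimality invariance).** *Let $a,b\in\mathbb R^M_+$ satisfy $n(b)\le n(a)$. Then every collection that carries $a$ also carries $b$. In particular, if $n(a)=n(b)$, then $a$ and $b$ are carried by the same collections, and so have the same optimal collections and the same optimal cost.*

**Proof.** Let $C$ carry $a$. If $b_i>0$ then $a_i>0$, so some route of $C$ visits $i$. Hence the allocations of $b$ to $C$ form a non-empty compact set. Choose one that minimizes $\sum_k w^k(V)^2$. We show that it is a loading.

Suppose that the set $K=\{k:w^k(V)>1\}$ of overloaded trucks is non-empty. Let $J$ be the set of suppliers at which some truck in $K$ picks up a positive amount. No truck outside $K$ visits $J$, for it could otherwise take over a small amount from a strictly heavier truck in $K$, lowering the sum of squares. As $C$ carries $a$, it follows that $a(J)\le|K|$. On the other hand, the trucks in $K$ draw their whole load from $J$, so $b(J)>|K|$. Thus $n_J(a)\le |K|<n_J(b)$, a contradiction. □

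Call a supplier *split* in a loading if at least two trucks pick up a positive amount there.

**Lemma 3.** *If $C$ carries $a\ne0$, then there is a loading in which some truck has a non-zero load and picks up at no more than one split supplier.*

**Proof.** Choose a loading $w$ with the fewest positive entries $w^k_i$. Let $f\ge1$ be the number of trucks with non-zero load, $s$ the number of split suppliers, and $m$ the number of positive entries at split suppliers. Then $m\ge2s$. If no truck has the required property, then also $m\ge 2f$, and hence $m\ge s+f$.

Consider changes $d^k_i$ to these $m$ entries that sum to zero at each of the $s$ suppliers and in each of the $f$ trucks. One of these $s+f$ homogeneous equations is redundant, since the supplier equations and the truck equations have the same sum. So there is a solution $d\neq0$. Its entries sum to zero, so one of them is negative. Increase $t$ from $0$ until one of the $m$ entries of $w+td$ first reaches zero. The result is a loading with fewer positive entries, a contradiction. □

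## 4. The finite DP formulation of the mVRPSP

### 4.1. The action space

An action dispatches one truck. It is a pair $(E,I)$ of disjoint sets of suppliers with $|I|\le1$. The truck follows the route $E\cup I$, empties the suppliers in $E$, and fills up at the supplier in $I$, if there is one. With current supply $a$, its load is

$$w_j(E,I)=\begin{cases}a_j,& j\in E,\\ 1-a(E),& j\in I,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

The actions available at an n-vector $n$ are

$$\begin{aligned}A(n)={}&\{(E,\emptyset): E\in R,\ n_E=1\}\\ &\cup\{(E,\{i\}): i\notin E,\ E\cup\{i\}\in R,\ n_E\le1<n_{E\cup\{i\}}\}.\end{aligned}\tag{2}$$

For $n=n(a)$, the numerical conditions in (2) say that $0<a(E)\le1$ in the first set and that $a(E)\le1<a(E)+a_i$ in the second. In both cases $0\le w(E,I)\le a$, and the load fits in one truck.

**Lemma 4.** *For every non-zero $a\in\mathbb R^M_+$,*

$$z(a)=\min_{(E,I)\in A(n(a))}\{c(E\cup I)+z(a-w(E,I))\}.$$

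*The minimum is attained by an action that picks up a positive amount at each of its stops.*

**Proof.** Every term on the right is the cost of a collection that carries $a$, and so is at least $z(a)$.

Conversely, apply Lemma 3 to an optimal collection. Let $r$ and $u$ be the route and the load of the truck it provides, and let $S=\{j:u_j>0\}\subseteq r$. Choose $i\in S$ so that no other supplier in $S$ is split. Then $u_j=a_j$ for all $j\in S\setminus\{i\}$, and $a(S\setminus\{i\})+u_i\le1$. Put

$$(E,I)=\begin{cases}(S,\emptyset),& \text{if } a(S)\le1,\\ (S\setminus\{i\},\{i\}),&\text{if } a(S)>1.\end{cases}$$

In both cases $(E,I)\in A(n(a))$ and $w(E,I)\ge u$, so the action picks up a positive amount throughout $S$. The other trucks carry $a-u$, hence also $a-w(E,I)$, at cost $z(a)-c(r)$. Since $c(S)\le c(r)$, we obtain $c(S)+z(a-w(E,I))\le z(a)$. □

### 4.2. State transitions

Define the vector $T(n,E,I)$ by

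$$T(n,E,I)_J=\begin{cases}n_{J\cup E}-1,&\text{if } J\cap I\ne\emptyset,\\ n_{J\setminus E},&\text{otherwise,}\end{cases}\qquad J\subseteq V.\tag{3}$$

**Lemma 5.** *For any action with $0\le w(E,I)\le a$, the remaining supply $a'=a-w(E,I)$ has n-vector $T(n(a),E,I)$.*

**Proof.** Since $a'$ vanishes on $E$,

$$a'(J)=a'(J\cup E)=a'(J\setminus E).$$

If $J$ meets $I$, the truck takes exactly one truckload from $J\cup E$, so $a'(J)=a(J\cup E)-1$. Otherwise it takes nothing from $J\setminus E$, so $a'(J)=a(J\setminus E)$. Rounding up gives (3). □

### 4.3. The main theorem

Form a network whose nodes are the n-vectors. For each $(E,I)\in A(n)$, it has an arc of length $c(E\cup I)$ from $n$ to $T(n,E,I)$.

**Theorem 6 (Lee, Epelman, White and Bozer).** *Under the assumptions of Section 2, and with the action set (2), the following hold.*

(i) *The optimal cost and the set of optimal collections for $a\in\mathbb R^M_+$ depend only on $n=n(a)$. We may therefore write $z(n)$ for $z(a)$.*

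(ii) *We have $z(0)=0$ and, for every n-vector $n\ne0$,*

$$z(n)=\min_{(E,I)\in A(n)}\{c(E\cup I)+z(T(n,E,I))\}.\tag{4}$$

(iii) *The part of the network reachable from $n(a)$ is finite and acyclic. Any shortest path from $n(a)$ to $0$, with loads computed successively by (1), gives an optimal solution for $a$.*

**Proof.** Part (i) is contained in Theorem 2. Part (ii) is Lemma 4, rewritten by means of Lemma 5.

For (iii), consider an arc from $n$ to $n'$ with action $(E,I)$. Lemma 5 gives $0\le n'\le n$, and (2) and (3) give $n'_{E\cup I}=n_{E\cup I}-1$. So the reachable network is finite and acyclic. On such a network (4) is the recursion that determines the distance to $0$, so a shortest path from $n(a)$ has length $z(a)$. Execute its actions in order, starting with supply $a$. By Lemma 5, the current node is always the n-vector of the remaining supply. Hence every load is feasible, and nothing remains at the end. □

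### 4.4. Relation to the original statements

The proof of the main theorem is now complete. Lemma 5 is Theorem 7 of Lee et al., and (4) is their recursion (13), with one correction. Their action set (12) requires $n_E=1$ even when $I\ne\emptyset$. This excludes the full dedicated trips $(\emptyset,\{i\})$, which their earlier set (8) allows and which are needed (see Example 2).

The minimizing action found in Lemma 4 picks up a positive amount at every stop. It therefore belongs to their set (8), and also to their set (12) unless it is a full dedicated trip. So the proof establishes their recursion (9) as printed, and their recursion (13) as soon as these trips are added.

Their ordering theorem (Theorem 5 there) was not needed above, but it follows from the count in Lemma 3. A *split cycle* of a collection is a cycle in the bipartite graph that joins each truck to the suppliers on its route.

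**Proposition 7.** *Given a loading of a collection with no split cycle, the trucks can be ordered so that each leaves supply behind at no more than one of its stops.*

**Proof.** Suppose there are $F\ge1$ trucks. Let $s$ be the number of suppliers visited more than once, and $m$ the number of visits to them. These visits are the edges of a forest on $s+F$ nodes, so $2s\le m<s+F$, and hence $m<2F$. Some truck therefore visits at most one such supplier, and it leaves nothing at its other stops. Dispatch it first, and repeat with the remaining trucks and supplies. □

## 5. Numerical examples

**Example 1.** Let $M=3$, with all routes feasible. List the components of an n-vector in the order $\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\},\{1,2,3\}$. Both $a=(0.6,0.6,0.6)$ and $b=(0.9,0.3,0.8)$ have n-vector $(1,1,1,2,2,2,2)$. The action $(\{1\},\{2\})$ leads to $(0,1,1,1,1,1,1)$, and the action $(\{2,3\},\emptyset)$ then leads to $0$. For $a$, this path gives the loads $(0.6,0.4,0)$ and $(0,0.2,0.6)$. For $b$, it gives $(0.9,0.1,0)$ and $(0,0.2,0.8)$.

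**Example 2.** Let $M=1$ and $a_1=2$. No set $E$ has $n_E=1$, so the printed action set of Lee et al. is empty at this state. The set (2) contains the dedicated trip $(\emptyset,\{1\})$, after which $(\{1\},\emptyset)$ completes the solution.

**Example 3.** Fix a non-empty $J\subseteq V$, and let all routes be feasible. Set $c(r)=1$ if $r$ meets $J$, and $c(r)=0$ otherwise. Then $z(a)=n_J(a)$. So two supply vectors with different n-vectors have different optimal costs for some admissible $c$.

## 6. Discussion and future research

The proof of Theorem 6 simplifies the earlier arguments in three ways.

- Invariance is proved first, by one transfer between two trucks. It requires neither the DP, as in Lee et al., nor a flow theorem or an induction on tight sets, as in the approaches through Hall's condition.
- The elimination of split cycles and the inductive ordering of all the routes are replaced by one count that finds one truck. Lemma 4 also supplies a step left implicit in the original, namely that this truck may be filled as (1) prescribes.
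- The seven cases of the transition rule are replaced by the two halves of one identity.

Apart from the shortest path recursion, the only outside facts used are that a continuous function attains its minimum on a non-empty compact set, and that a homogeneous linear system with more unknowns than equations has a non-zero solution.

The proof does not make the DP smaller. Example 3 shows that no coarser description of the supplies determines the optimal cost for all route families and costs at once. It would be useful to know how far the state can be compressed for a fixed family $R$, for instance when each route has only a few stops.
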